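\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newtheorem{apl}{Application}
\newenvironment{prf}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hit}{Hit}
\DeclareMathOperator{\av}{av}

\title{On exceptional sets of selectors in sample-and-hold feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

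\begin{document}
\maketitle

\begin{abstract}
A constructively extracted selector is reliable only outside an exceptional set of small volume $\eps$.
This paper asks how small that set must be when the selector is used in a feedback with sampling period $h$.
We consider smooth control-affine systems under the projected gradient law of a semiconcave function, on a compact set and a bounded time interval.
If the selector is exact off the exceptional set, the initial states whose samples meet this set have volume $O(\eps/h+h^2)$.
Both terms are sharp in the worst case, already for the three-wheel robot.
The second term is caused by Lie brackets, and an $O(h)$ correction of the held control removes it.
For approximate selectors no such bound holds.
However, if the function is a control Lyapunov function and the approximation error is below a fixed threshold, a locally averaged control misses a prescribed sublevel set only from initial states of volume $O(\exp(-c/(h+\eps^{1/n})))$, where $n$ is the state dimension.
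\end{abstract}

\noindent\textbf{Keywords:} selector, sample-and-hold, semiconcavity, nonholonomic systems

\section{Introduction}\label{sec:intro}

Stabilizing feedbacks are often selectors of set-valued functions (SVFs).
Asymptotically controllable systems have semiconcave control Lyapunov functions (CLFs) \cite{Rif00}, controls are computed from their generalized gradients \cite{Nak13,OSS20}, and the resulting discontinuous laws are applied in sample-and-hold mode \cite{CLSS97}.
Osinenko and Streif \cite{OS} gave an algorithm that extracts selectors to any accuracy.
Its output is defined on a \emph{representable domain}, which is guaranteed to cover the state space only up to a union $M$ of boxes of prescribed small total volume.
They tested it in the following setting.

\begin{apl}
The three-wheel robot is the system
\begin{equation}\label{eqn:NI}\tag{NI}
\dot x=g_1(x)u_1+g_2(x)u_2,\qquad g_1=(1,0,-x_2)^\top,\quad g_2=(0,1,x_1)^\top .
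\end{equation}
Let $V(x)=\min_\theta F(x,\theta)$ be a CLF.
Its disassembled subdifferential $\partial_D^FV(x)$ consists of the gradients $\nabla_xF(x,\theta)$ at the minimizers $\theta$.
A selector $\zeta$ of this SVF is evaluated once per sampling period, and the control $u_i=-\scal{\zeta,g_i}$ is held until the next sample.
\end{apl}

Nothing is known about the control at a sample that falls into $M$.
So how small must $M$ be, compared with the sampling period $h$, for most trajectories never to be sampled there?
The difficulty is that feedback can concentrate trajectories.

\begin{exm}
Let $\dot x=u$ in $\R^n$ with the relay law $u_i=-\operatorname{sign}x_i$, and let $h$ be small.
A trajectory from $(3,4)\times(-1,1)^{n-1}$ satisfies $|x_i|\le h$ for $i\ge2$ after time $1$.
It therefore has a sample in the closed cube of side $2h$ centered at $(1,0,\dots,0)$.
A set of volume $(2h)^n$ thus catches all these trajectories.
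\end{exm}

The robustness results for sample-and-hold feedback in \cite{CLSS97,Son99,OBS18} concern errors that are small at every sample.
Almost Lyapunov functions \cite{LLZ20} may violate the decay inequality on a set of small volume, but there the vector field is Lipschitz.
The constructive calculus of exceptional sets is developed further in \cite{Osi26}.
The closest earlier idea comes from transport theory and mean field games: the descent flow of a semiconcave function has divergence bounded below, and so compresses volume by a bounded factor.
See \cite{BJM05} for one-sided Lipschitz fields, \cite{CS12} for discrete time with $\dot x=u$, and \cite{MMMT20} for degenerate dynamics in continuous time.
For $\dot x=u$ the idea survives sampling, because $x\mapsto x-h\nabla V(x)$ shrinks distances by at most a factor $1-O(h)$.
We show that it does not survive in general: for \eqref{eqn:NI}, one sampling step can map an open set into a plane.
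We also determine the order of the resulting loss, for which we know of no earlier estimate.

The central result is Theorem \ref{thm:main} in Section \ref{sec:result}.
For the gradient law, and a selector that is exact outside a set of volume $\eps$, it bounds the volume of the affected initial states by $C(\eps/h+h^2)$ on compact sets and bounded time intervals.
It rests on a one-step estimate given in Section \ref{sec:step}.
Proposition \ref{prp:wall} and Theorem \ref{thm:sharp} show that both terms are needed.
Approximate selectors, such as the output of the algorithm of \cite{OS}, require averaging and are treated in Section \ref{sec:approx}.
Section \ref{sec:robot} returns to the robot.
The proofs use classical, rather than constructive, analysis.

\section{Preliminaries}\label{sec:prelim}

Consider the system
\[
\dot x=f(x)+G(x)u,\qquad x\in\R^n,\quad u\in\U,
\]
where $f$ and the columns $g_1,\dots,g_m$ of $G$ are smooth, and $\U\subseteq\R^m$ is non-empty, closed and convex.
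The metric projection onto $\U$ is denoted by $\pi$, Lebesgue measure by $\vol$, and an open ball by $\ball(x,r)$.
Fix a compact set $\X$ inside a bounded open set $\OO\subset\R^n$.

\begin{dfn}[Class $L$]
A function $V$ is of class $L$ on $\OO$ if $|V|\le L$ and, on each ball in $\OO$, $V$ is $L$-Lipschitz and $V-\frac L2|x|^2$ is concave.
A vector $p$ is a supergradient at $x$ if $V(y)\le V(x)+\scal{p,y-x}+\frac L2|y-x|^2$ on each such ball centered at $x$.
\end{dfn}

Throughout, $V$ is of class $L$, and $\D$ is an SVF whose values are non-empty closed sets of supergradients.
Disassembled subdifferentials are of this kind, and so are the sets of limiting gradients.
At the points of differentiability of $V$, hence almost everywhere, $\D(x)=\{\nabla V(x)\}$ (see \cite[Chapter 3]{CaSi04}).

\begin{dfn}[Selector with an exceptional set]
Let $M$ be a Borel set and $0\le\eta\le1$.
An $(\eta,M)$-selector is a Borel map $\zeta:\OO\to\R^n$ with $|\zeta|\le L+1$ and $\operatorname{dist}(\zeta(x),\D(x))\le\eta$ for all $x\notin M$.
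\end{dfn}

Let $\Phi_h(x,u)$ be the state reached from $x$ in time $h$ under the constant control $u$.
By variation of constants,
\begin{equation}\label{eqn:Gh}
\partial_u\Phi_h=h\,\partial_x\Phi_h\,G_h,\qquad
G_h(x,u):=\frac1h\int_0^h(\partial_x\Phi_s)^{-1}G(\Phi_s)\,ds=G+\frac h2B+O(h^2).
\end{equation}
Here $B(x,u)$ has the columns $[f+Gu,g_j](x)$, with $[X,Y]=DY\,X-DX\,Y$.
The matrix $G_h$ is smooth in $(h,x,u)$ up to $h=0$, so $\partial_uG_h=O(h)$ on bounded sets.

\begin{dfn}[Control laws]
The \emph{plain law} is $\kappa(x,p)=\pi(-G(x)^\top p)$.
The \emph{corrected law} $\kappa_h(x,p)$ is the solution $u$ of
\[
u=\pi(-G_h(x,u)^\top p),\qquad |u-\kappa(x,p)|\le1 .
\]
\end{dfn}

For bounded $x,p$ and small $h$, the contraction principle gives a unique solution, and $\kappa_h=\kappa+O(h)$.
The law used in \cite{OS} is the plain one with $\U=\R^m$.
The samples of a trajectory are $x_{k+1}=\Phi_h(x_k,u_k)$, where $u_k$ is the chosen law evaluated at $(x_k,\zeta(x_k))$.

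\begin{dfn}[Hitting set]
For a horizon $\tau>0$, $\Hit(M)$ is the set of $x_0$ such that $x_0,\dots,x_k\in\X$ and $x_k\in M$ for some $k\le\tau/h$.
\end{dfn}

Two further conditions are assumed only where stated.
\begin{itemize}
\item[(I)] \emph{Involutivity.} $\U=\R^m$, and on $\OO$ all $[f,g_j]$ and $[g_i,g_j]$ are linear combinations of $g_1,\dots,g_m$ with smooth coefficients.
\item[(D)] \emph{Decay.} $V$ is continuous, proper and positive-definite on $\R^n$, $\X=\{v_1\le V\le v_2\}$ with $0<v_1<v_2$, and, for some $w>0$,
\[
\scal{p,f(x)+G(x)\kappa(x,p)}\le-2w\qquad\text{for all }x\in\OO,\ p\in\D(x).
\]
\end{itemize}
Under (D) we take $\tau=(v_2-v_1)/w+1$.
An initial state in $\X$ \emph{succeeds} if some sample up to time $\tau$ lies in the target $\{V<v_1\}$ and all earlier samples lie in $\X$.
Otherwise it \emph{fails}.

In the upper bounds, the positive constants $c,C,h_0$ and the $O$-terms depend only on $f,G,\U,\X,\OO,L,\tau$ and the numbers in (D).
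They do not depend on the particular $V$, $\zeta$, $M$ or $h$.

\begin{rem}[Cut-off and smoothing]\label{rem:global}
Multiply $V$ by a fixed non-negative function in $C_c^\infty(\OO)$ that equals one near $\X$.
The product is of class $L'$ on $\R^n$, with $L'$ depending only on $L$ and the cut-off.
Multiply $f$ and $G$ by a cut-off that equals one near $\bar\OO$ and is supported in a ball $\ball_*$.
For small $h$, steps that start in $\X$ are unaffected.
In the proofs of the upper bounds we make these replacements and keep the letters $V,L,f,G$.
Each $\Phi_h(\cdot,u)$ then preserves $\ball_*$ and fixes the points outside it.

We will also mollify $V$ and $\pi$.
This preserves the class $L$, and the controls computed from $\nabla V$ converge boundedly almost everywhere as the mollification is removed.
The map $\pi$ is the $1$-Lipschitz gradient of a convex function, so after mollification $\Pi:=D\pi$ is symmetric with $0\le\Pi\le I$.
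For smooth $V$, let $S$ be the negative part of its Hessian. Then
\begin{equation}\label{eqn:S}
0\le S\le LI-D^2V,\qquad \|D^2V+S\|\le L .
\end{equation}
\end{rem}

\section{Compression in one sampling step}\label{sec:step}

There is no pointwise bound on $S$, so the Jacobian of a sampling step is not a small perturbation of the identity.
The following inequality is used instead.

\begin{lem}\label{lem:det}
Let $S\ge0$ be a symmetric $n\times n$ matrix, let $P,Q$ be $n\times m$ matrices of norm at most $K$, and let $0<h\le1$.
There are $c,C>0$, depending only on $n,m,K$, such that every $m\times m$ matrix $Z$ with $\|Z-I\|\le c$ satisfies
\[
\det(I+hP^\top SQZ)\ge1-Ch\|P-Q\|^2\det(I+S).
\]
\end{lem}
\begin{prf}
In terms of exterior powers, $\det(I+hA)=1+\sum_{k\ge1}h^k\tr\Lambda^kA$.
Fix $1\le k\le\min(m,n)$; the other terms vanish for $A=P^\top SQZ$.
The matrix $\Lambda^kS$ is positive semidefinite, with norm at most $\det(I+S)$.
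Set
\[
a=(\Lambda^kS)^{1/2}\Lambda^kP,\qquad e=(\Lambda^kS)^{1/2}(\Lambda^kQ-\Lambda^kP),\qquad Y=\Lambda^kZ .
\]
For small $c$ we have $\|Y-I\|\le\frac12$. With $|\cdot|$ the Frobenius norm,
\[
\tr\Lambda^k(P^\top SQZ)=\tr\big(a^\top(a+e)Y\big)\ge\tfrac12|a|^2-\tfrac32|a||e|\ge-\tfrac98|e|^2 .
\]
Since $|e|^2\le C\|P-Q\|^2\det(I+S)$, summation over $k$ gives the claim.
\end{prf}

\begin{prp}\label{prp:step}
Let $T(x)=\Phi_h(x,u(x))$, where $u(x)$ is one of the two laws evaluated at $(x,\nabla V(x))$.
For $h\le h_0$ and every Borel set $E$,
\begin{equation}\label{eqn:step}
\vol(\X\cap T^{-1}E)\le(1+Ch)\vol(E)+Ch^3 .
\end{equation}
The term $Ch^3$ can be omitted for the corrected law, and for the plain law under (I).
\end{prp}
\begin{prf}
Apply Remark \ref{rem:global}, and first let $V$ and $\pi$ be smooth.
Both laws read $u=\pi(-\Gamma(x,u)^\top\nabla V)$, with $\Gamma=G$ or $\Gamma=G_h$.
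The function $u$ is smooth by the implicit function theorem. Differentiation and \eqref{eqn:S} give
\begin{equation}\label{eqn:Du}
(I-h\Pi R')Du=\Pi(\Gamma^\top S+R)
\end{equation}
with uniformly bounded matrices $R,R'$, where $R'=0$ for the plain law.
By \eqref{eqn:Gh}, $DT=\partial_x\Phi_h\,(I+hG_hDu)$.
Using the identity $\det(I+AA')=\det(I+A'A)$ twice, we obtain
\begin{align*}
\det DT&=\frac{\det\partial_x\Phi_h}{\det(I-h\Pi R')}\,
\det\big(I+h\Pi(RG_h-R'+\Gamma^\top SG_h)\big)\\
&=(1+O(h))\det(N+hP^\top SQ),
\end{align*}
where
\[
N=I+h\Pi^{1/2}(RG_h-R')\Pi^{1/2}=I+O(h),\qquad P=\Gamma\Pi^{1/2},\qquad Q=G_h\Pi^{1/2}.
\]
Since $\|P-Q\|\le Ch$, Lemma \ref{lem:det} with $Z=N^{-1}$ yields
\begin{equation}\label{eqn:jac}
\det DT\ge1-Ch-Ch^3\det(I+S).
\end{equation}

For the corrected law $P=Q$, so the last term is absent.
For the plain law under (I), we have $\Pi=I$, and only the points with $S\ne0$ need attention.
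They lie in a fixed compact subset of $\OO$.
On $\OO$ we have $B=GA$ with a smooth matrix $A(x,u)$.
Hence the integrand $Y_s$ in \eqref{eqn:Gh} solves $\dot Y_s=Y_sA(\Phi_s,u)$ with $Y_0=G(x)$, and so $G_h=GZ'$ with $Z'=I+O(h)$.
Lemma \ref{lem:det} with $P=Q=G$ and $Z=Z'N^{-1}$ again gives \eqref{eqn:jac} without the last term.

Next, the map $x\mapsto(L+1)x-\nabla V(x)$ is injective, being the gradient of a strongly convex function. It sends $\ball_*$ into a fixed ball.
Therefore
\begin{equation}\label{eqn:MA}
\int_{\ball_*}\det(I+S)\le\int_{\ball_*}\det\big((L+1)I-D^2V\big)\le C .
\end{equation}

A smooth map $T$ that is the identity outside a ball satisfies $\int\varphi(T)\det DT=\int\varphi$ for every continuous, compactly supported $\varphi$, whether or not $T$ is injective \cite{Lax99}.
For $0\le\varphi\le1$, this identity, \eqref{eqn:jac} and \eqref{eqn:MA} give
\[
(1-Ch)\int\varphi(T(x))\,dx\le\int\varphi+Ch^3 ,
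\]
without the last term in the two special cases.
By dominated convergence, the inequality persists when the mollification is removed.
Monotone convergence then gives \eqref{eqn:step} for open $E$, and outer regularity of $\vol$ extends it to Borel sets.
\end{prf}

The next lemma shows that the loss $h^3$ does occur. It applies near points of the following kind.

\begin{dfn}[Bracket point]
Let $V$ be smooth near $x_*$, and set $u_*=-G(x_*)^\top\nabla V(x_*)$.
Then $x_*$ is a bracket point if $u_*$ is interior to $\U$, $G(x_*)$ has rank $m$, $f(x_*)+G(x_*)u_*\ne0$, and $\im B(x_*,u_*)\not\subseteq\im G(x_*)$.
\end{dfn}

Bracket points form an open set.

\begin{lem}\label{lem:collapse}
Every bracket point has a neighborhood, and constants $c,h_0>0$, with the following property.
Fix $y$ in this neighborhood and $h\le h_0$.
For all sufficiently small $r$ there are $\psi_{y,r}\in C_c^\infty(\ball(y,r))$ and a compact set $A_{y,r}\subset\ball(y,r)$ such that
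\begin{enumerate}
\item $D^2\psi_{y,r}\le I$, and $\|\psi_{y,r}\|_{C^1}\to0$ as $r\to0$;
\item $\vol(A_{y,r})\ge ch^3\vol(\ball(y,r))$;
\item one step of the plain law with $\zeta=\nabla(V+\psi_{y,r})$ maps $A_{y,r}$ into a hyperplane.
\end{enumerate}
\end{lem}

The proof is given in the appendix.

\section{Sampling theorem with exceptional sets}\label{sec:result}

\begin{thm}\label{thm:main}
There are $C,h_0>0$ such that, for every $V$ of class $L$, every $(0,M)$-selector with $\vol(M)\le\eps$ and every $h\le h_0$, the plain law satisfies
\[
\vol(\Hit(M))\le C\Big(\frac{\eps}{h}+h^2\Big).
\]
For the corrected law, and for the plain law under (I), $\vol(\Hit(M))\le C\eps/h$.
Under (D), every initial state in $\X\setminus\Hit(M)$ succeeds with either law.
\end{thm}
\begin{prf}
Let $E_k$ be the set of states that reach $M$ in at most $k$ steps with all samples in $\X$.
Almost everywhere on $\X\setminus M$, the closed-loop step is the map $T$ of Proposition \ref{prp:step}.
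Hence $E_{k+1}\subseteq M\cup(\X\cap T^{-1}E_k)$ up to a null set, and
\[
\vol(E_0)\le\eps,\qquad \vol(E_{k+1})\le(1+Ch)\vol(E_k)+\eps+Ch^3 .
\]
For $K=\lfloor\tau/h\rfloor$ it follows that $\vol(E_K)\le(K+1)e^{C\tau}(\eps+Ch^3)$.
The term $Ch^3$ is absent in the two special cases.

Assume (D) and let $x_k\in\X\setminus M$.
The supergradient inequality and $\kappa_h=\kappa+O(h)$ give
\[
V(x_{k+1})\le V(x_k)-2wh+Ch^2\le V(x_k)-wh .
\]
Thus $x_{k+1}$ lies in $\X$ or in the target.
Since $wKh>v_2-v_1$ for $h<1$, a trajectory that avoids $M$ reaches the target within $K$ steps.
\end{prf}

So $\eps=o(h)$ suffices for the volume of the failing states to vanish as $h\to0$.
For driftless systems this condition is also necessary.

\begin{prp}\label{prp:wall}
Assume (D), $f=0$ and $0\in\U$.
There are $c,h_0>0$ such that the following holds for either law, every Borel selector $\zeta$ of $\D$, every $h\le h_0$ and every $\eps>0$.
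There is a finite union $M$ of open boxes of total volume at most $\eps$ such that, once $\zeta$ is set to zero on $M$, initial states of volume at least $c\min(1,\eps/h)$ never reach the target.
\end{prp}
\begin{prf}
Choose a finite union $\mathbb P\subset\{V<v_2\}$ of closed cubes whose interior contains $\{V\le v_1\}$.
The set $\X\setminus\mathbb P$ has positive volume, and all its states succeed under the unchanged selector.
Before reaching the target, each of them has a sample within distance $Ch$ of $\partial\mathbb P$.
Cover this closed neighborhood of $\partial\mathbb P$ by finitely many open boxes, each of volume at most $\eps/2$, with total volume at most $C'h$.
Sort the boxes into at most $1+2C'h/\eps$ groups of total volume at most $\eps$ each.
The union $M$ of some group is met from at least the fraction $(1+2C'h/\eps)^{-1}$ of $\X\setminus\mathbb P$.
After the change, these trajectories stop at their first sample in $M$.
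\end{prf}

The term $h^2$ cannot be improved either, even when $M$ is a compact null set.
Such a set is well-contained in finite unions of boxes of arbitrarily small total volume, which is the smallness asked for in \cite{OS}.

\begin{thm}\label{thm:sharp}
Let $x_*$ be a bracket point of $V$, and let $\ball$ be a sufficiently small ball centered at $x_*$.
There are $c,h_0>0$ such that, for every $h\le h_0$ and $\delta>0$, one can find a compact null set $M\subset\ball$ and a function $\psi\in C_c^\infty(\ball)$ with
\[
\|\psi\|_{C^1}\le\delta,\qquad D^2\psi\le I,
\]
having the following property.
Under the plain law with $\zeta=\nabla(V+\psi)$, initial states of volume at least $ch^2$ have a sample in $M$ by time $1$, and all their earlier samples lie in $\ball$.
\end{thm}
\begin{prf}
Let $\ball=\ball(x_*,r_*)$, $b=f(x_*)+G(x_*)u_*$ and $\ell(x)=\scal{b,x-x_*}/|b|^2$.
We may decrease $\delta$.
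For small $r_*,\delta,h$, every step $x\mapsto x^+$ from $\ball$ satisfies $|x^+-x-hb|\le h|b|/2$, whichever $\psi$ with $\|\psi\|_{C^1}\le\delta$ is used.
Such a step increases $\ell$ by an amount in $[h/2,3h/2]$, and its length is at most $3|b|$ times that amount.

Set $s=\min(\frac15,\frac{r_*}{8|b|})$ and $A_0=\{x\in\ball(x_*,s|b|):\ell(x)<0\}$. Define the layers
\[
\mathbb L_k=\{x\in\ball:2(k-1)h\le\ell(x)<2kh\},\qquad 1\le k\le K:=\lfloor s/(2h)\rfloor .
\]
As long as $\ell<s$, a trajectory from $A_0$ stays within $7s|b|$ of $x_*$ and uses time at most $4s$.
It therefore has a sample in each layer in turn. For small $h$, the step following such a sample also ends in $\ball$ before time $1$.

We construct $\psi$ and $M$ layer by layer, marking the initial states known to meet $M$.
Suppose the first $k-1$ layers are done, and let $A_{k-1}\subseteq A_0$ be the set of unmarked states.
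The first sample in $\mathbb L_k$ does not depend on the values of $\psi$ in this or later layers.
Let $\mu$ be the image of Lebesgue measure on $A_{k-1}$ under the map to that sample.
Write $\mu=\mu_a+\mu_s$ for its absolutely continuous and singular parts.

If $\mu_s$ carries at least half of the mass, some compact null subset of $\mathbb L_k$ carries a quarter of it.
Add this set to $M$, mark the corresponding states, and put $\psi=0$ on $\mathbb L_k$.

Otherwise, note that $\mu_a$-almost every $y$ is interior to $\mathbb L_k$ and is a Lebesgue point of the density of $\mu_a$ with positive value.
For such $y$ and all small $r$, Lemma \ref{lem:collapse} gives $\|\psi_{y,r}\|_{C^1}\le\delta$ and
\[
\mu_a(A_{y,r})\ge\tfrac c2h^3\mu_a(\ball(y,r)).
\]
By the Vitali covering theorem, finitely many of these balls, with disjoint closures in the interior of $\mathbb L_k$, carry half of $\mu_a$.
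Let $\psi$ on $\mathbb L_k$ be the sum of their functions $\psi_{y,r}$.
Add the one-step images of their sets $A_{y,r}$ to $M$. These images are compact subsets of hyperplanes.
Mark the states whose first sample in $\mathbb L_k$ lies in one of these sets $A_{y,r}$.

In both cases $\vol(A_k)\le(1-c'h^3)\vol(A_{k-1})$, with $c'>0$ independent of $h$ and $\delta$.
The marked states therefore have volume at least
\[
\big(1-(1-c'h^3)^K\big)\vol(A_0)\ge c''h^2 .
\]
The bounds on $\psi$ hold because its summands have disjoint supports.
\end{prf}

The perturbation in Theorem \ref{thm:sharp} depends on $h$.
The exponent $2$ is nevertheless optimal for a single function and a single null set.

\begin{crl}
Let $V$ have a bracket point $x_*$ interior to $\X$, let $\tau\ge1$, and let $\omega(h)>0$ tend to zero as $h\to0$.
There are a function of class $L+1$ that differs from $V$ by an arbitrarily $C^1$-small function, a compact null set $M$, and periods $h_i\to0$ at which the plain law has $\vol(\Hit(M))\ge\omega(h_i)h_i^2$.
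\end{crl}
\begin{prf}
Take small balls with disjoint closures, centered at bracket points and shrinking to $x_*$.
Let $c_i$ be their constants from Theorem \ref{thm:sharp}, and choose admissible $h_i\to0$ with $\omega(h_i)\le c_i$.
Apply the theorem with $2^{-i}\delta$ in place of $\delta$ to obtain $\psi_i$ and $M_i$.
Then $V+\sum_i\psi_i$ and $M=\{x_*\}\cup\bigcup_iM_i$ are as required.
\end{prf}

\begin{crl}
Let $\U=\R^m$ and let $G$ have rank $m$ everywhere.
For the plain law, the term $h^2$ can be dropped from Theorem \ref{thm:main} for all $\X,\OO,L,\tau$ if and only if all brackets $[f,g_j]$ and $[g_i,g_j]$ lie in $\im G$ at every point.
\end{crl}
\begin{prf}
Since $G$ has full rank, the bracket condition implies (I).
If the condition fails at $x_*$, the controls $u$ with $\im B(x_*,u)\not\subseteq\im G(x_*)$ form a non-empty open set.
Pick $u_*$ in it with $f(x_*)+G(x_*)u_*\ne0$, and a linear $V$ with $G(x_*)^\top\nabla V=-u_*$.
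Then $x_*$ is a bracket point, and Theorem \ref{thm:sharp} applies.
\end{prf}

\section{Approximate selectors}\label{sec:approx}

Theorem \ref{thm:main} does not extend to any $\eta>0$.

\begin{exm}\label{exm:approx}
For \eqref{eqn:NI} with $\U=\R^2$ and the plain law, the first coordinate of the next sample is $x_1-h(\zeta_1-x_2\zeta_3)$.
Take a Borel selector and change $\zeta_1$ by at most $\eta$, so that this number lies in $h\eta\mathbb Z$.
Then set $\zeta=0$ on the null set $M=\{x:x_1\in h\eta\mathbb Z\}$.
The result is an $(\eta,M)$-selector under which every trajectory stops after at most one step.
\end{exm}

The remedy is to average the control.
Fix a smooth, radially non-increasing probability density $\phi$ supported in the unit ball, and put $\phi_\rho(x)=\rho^{-n}\phi(x/\rho)$.
The \emph{averaged law} is
\[
\bar u(x)=\int\kappa(y,\zeta(y))\,\phi_\rho(x-y)\,dy\in\U .
\]
Averaging may destroy the decay of $V$ near its kinks.
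The next lemma, proven in the appendix, shows that volume expands rapidly wherever this happens.
The use of volume expansion to prove convergence of most trajectories goes back to Rantzer \cite{Ran01}.
Smooth almost globally stabilizing feedbacks were derived from semiconcave CLFs by Rifford \cite{Rif05}.

\begin{lem}\label{lem:osc}
With the cut-offs of Remark \ref{rem:global}, let $u=\kappa(\cdot,\nabla V)$, $u_\rho=u*\phi_\rho$ and
$\Omega(x)=\int|u(y)-u_\rho(x)|\,\phi_\rho(x-y)\,dy$.
For $0<\rho\le1$ and all $x$,
\[
\tr\big(G(x)Du_\rho(x)\big)\ge\frac{\Omega(x)^2}{C\rho}-C .
\]
\end{lem}

\begin{thm}\label{thm:avg}
Assume (D) and fix $d>0$.
There are $\sigma_0,c,C>0$, depending also on $d$ and $\phi$, with the following property.
Let $\zeta$ be an $(\eta,M)$-selector with $\vol(M)\le\eps$, and suppose that
\[
\sigma:=\eta+\frac{\eps}{\rho^n}+\frac h\rho+\rho\le\sigma_0 .
\]
Then the initial states in $\{v_1\le V\le v_2-d\}$ that fail under the averaged law have volume at most $Ce^{-c/\rho}$.
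\end{thm}
\begin{prf}
Apply the cut-offs of Remark \ref{rem:global}.
Outside a fixed neighborhood of $\X$ on which they equal one, redefine $\zeta$ as $\nabla V$.
For small $\rho$, this does not change $\bar u$ on $\X$.
Almost everywhere $|\kappa(\cdot,\zeta)-u|\le C(\eta+\mathbf 1_M)$, so on $\R^n$
\[
|\bar u-u_\rho|+\rho\|D\bar u-Du_\rho\|\le C\sigma,\qquad \|D\bar u\|\le C/\rho .
\]
Let $T(x)=\Phi_h(x,\bar u(x))$.
Then $DT=\partial_x\Phi_h(I+hG_hD\bar u)=I+O(h/\rho)$, so $T$ is injective for small $\sigma_0$.
The expansion $\log\det(I+A)=\tr A+O(\|A\|^2)$ and Lemma \ref{lem:osc} give a constant $C_1$ such that
\begin{equation}\label{eqn:a}
\log\det DT\ge\frac h\rho\Big(\frac{\Omega^2}{C_1}-C_1\sigma\Big)\qquad\text{on }\R^n .
\end{equation}

Let $V_\rho=V*\phi_\rho$.
Averaging (D) around a point of $\X$ gives $\scal{\nabla V_\rho,f+Gu_\rho}\le-2w+C\Omega+C\rho$ at that point.
Since $D^2V_\rho\le LI$, after enlarging $C_1$ we have
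\begin{equation}\label{eqn:b}
V_\rho\circ T-V_\rho\le h(-2w+C_1\Omega+C_1\sigma)\qquad\text{on }\X .
\end{equation}
Put $\gamma=\min(1,2w/C_1^3)$ and require $\sigma_0\le\gamma w/(4C_1)$.
Then $\Omega^2/C_1-\gamma C_1\Omega\ge-\gamma^2C_1^3/4\ge-\gamma w/2$, so \eqref{eqn:a} and \eqref{eqn:b} imply
\begin{equation}\label{eqn:c}
\log\det DT\ge\frac\gamma\rho\big(V_\rho\circ T-V_\rho+wh\big)\qquad\text{on }\X .
\end{equation}

Let $K=\lfloor\tau/h\rfloor$, and let $x_0$ with $V(x_0)\le v_2-d$ fail.
Either its first sample $x_k$ outside $\X$ has $k\le K$ and $V(x_k)>v_2$, or $x_0,\dots,x_K$ all lie in $\X$, in which case put $k=K$.
In both cases $V(x_k)-V(x_0)+wkh\ge d$.
Sum \eqref{eqn:c} over the first $k$ iterates of $T$ and \eqref{eqn:a} over the remaining $K-k$.
As $|V_\rho-V|\le L\rho$, for small $\sigma_0$ we get
\[
\log\det D(T^K)(x_0)\ge\frac{\gamma(d-2L\rho)-C_1\sigma\tau}{\rho}\ge\frac{\gamma d}{2\rho}.
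\]
The map $T^K$ is injective and sends $\X$ into $\ball_*$.
Hence these states have volume at most $\vol(\ball_*)e^{-\gamma d/(2\rho)}$.
\end{prf}

\begin{rem}
Let $\eta\le\sigma_0/2$, and let $\rho$ be a sufficiently large fixed multiple of $h+\eps^{1/n}$.
For small $h$ and $\eps$, the bound becomes $C\exp(-c/(h+\eps^{1/n}))$.
No relation between $\eps$ and $h$ is needed, and the accuracy $\eta$ does not have to improve as $h$ decreases.
\end{rem}

\section{Application to the three-wheel robot}\label{sec:robot}

Consider \eqref{eqn:NI} with $\U=\R^2$ and the CLF of \cite{Cla11}, written as a marginal function:
\[
V(x)=\min_\theta\big(x_1^2+x_2^2+2x_3^2-2x_3(x_1\cos\theta+x_2\sin\theta)\big)=(r-|x_3|)^2+x_3^2,
\]
where $r=(x_1^2+x_2^2)^{1/2}$. Let $p\in\partial_D^FV(x)$.
If $rx_3\ne0$, then $|G^\top p|^2=4(r-|x_3|)^2+4r^2(2|x_3|-r)^2>0$.
If $r=0$, then $|G^\top p|=2|x_3|$, and if $x_3=0$, then $|G^\top p|\ge2r$.
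By compactness, (D) holds for all $0<v_1<v_2$, provided that $0\notin\bar\OO$.
As there is no drift, switching the control off in the target keeps the state there.

Since $[g_1,g_2]=(0,0,2)^\top$, every point with $rx_3\ne0$ is a bracket point.
Small perturbations from Theorem \ref{thm:sharp}, supported in $\{v_1<V<v_2\}$, preserve (D) with $w/2$ in place of $w$.
Set the selector to zero on the exceptional sets of Proposition \ref{prp:wall} or Theorem \ref{thm:sharp}.
Together with Theorem \ref{thm:main}, this determines the worst case for the plain law.
Over such CLFs and all $(0,M)$-selectors with $\vol(M)\le\eps$, the worst-case volume of failing states is of exact order
\[
\min\big(1,\ \eps/h+h^2\big).
\]

For this system the corrected law is explicit.
We have $\Phi_h(x,u)=x+hG(x)u$ and $G_h(x,u)=G(\Phi_h(x,u))$.
Thus the gradient is taken at the current sample and the input matrix at the next one, as in the symplectic Euler method \cite{HLW06}.
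Solving for $u$ gives
\[
\kappa_h(x,\zeta)=\frac1{1+h^2\zeta_3^2}
\begin{pmatrix}1&h\zeta_3\\-h\zeta_3&1\end{pmatrix}\kappa(x,\zeta).
\]
Up to a factor $1+O(h^2)$, this is the control of \cite{OS} turned through the angle $-\arctan(h\zeta_3)$.
With it, the worst-case order drops to $\min(1,\eps/h)$.
In particular, from almost every initial state, no sample before the target is a point of non-differentiability of $V$.
The trajectory up to the target then depends neither on the marginal function $F$ nor on the exact selector chosen.

\section{Conclusion}

This work quantified the effect of the exceptional set of a selector on sampled gradient feedback.
For selectors that are exact elsewhere, a volume $o(h)$ suffices for most states to reach the target, and for driftless systems this cannot be relaxed.
Lie brackets add a worst-case loss of order $h^2$, which a small correction of the held control removes.
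Approximate selectors can fail completely when evaluated pointwise.
After averaging, sufficiently accurate ones fail only on an exponentially small set of initial states.

\section*{Appendix}

\paragraph{Proof of Lemma \ref{lem:collapse}:}
Near a bracket point the projection is inactive, so a step of the plain law is given by $\Psi(x,p)=\Phi_h(x,-G(x)^\top p)$.
Let $p_0=\nabla V(y)$. The matrices below are evaluated at $y$, $p_0$ and $u=-G(y)^\top p_0$.

\emph{Step 1: a singular Jacobian.}
There is a unit vector $\nu_0\perp\im G$ such that $\beta=B^\top\nu_0$ is bounded away from zero, uniformly for $y$ near the bracket point.
Put $\nu=\nu_0-\frac h4G(G^\top G)^{-1}\beta$.
For small $h$ we have $1\le|\nu|\le2$, and \eqref{eqn:Gh} gives
\[
G^\top\nu=-\tfrac h4\beta,\qquad G_h^\top\nu=\tfrac h4\beta+O(h^2).
\]
Let $q(x)=V(x)-\frac\lambda2\scal{\nu,x-y}^2$, and let $J_\lambda$ be the Jacobian matrix of $\Psi(x,\nabla q(x))$ at $y$.
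With $R=-D(G^\top\nabla V)(y)$,
\[
J_\lambda=\partial_x\Phi_h\big(I+hG_h(R+\lambda G^\top\nu\nu^\top)\big).
\]
The matrices $J_0$ and $N=I+hRG_h$ are $I+O(h)$, and
\[
\frac{\det J_\lambda}{\det J_0}=1+h\lambda\,\nu^\top G_hN^{-1}G^\top\nu
=1-\lambda h^3\Big(\frac{|\beta|^2}{16}+O(h)\Big).
\]
Hence $J_\lambda$ is singular for some $\lambda$ with $1\le\lambda\le Ch^{-3}$. Fix this $\lambda$.

\emph{Step 2: collapse of a neighborhood.}
Choose $\xi\ne0$ with $\xi^\top J_\lambda=0$, and set
\[
H(x,p)=\scal{\xi,\Psi(x,p)-\Psi(y,p_0)}.
\]
The function $H(x,\nabla q(x))$ vanishes at $y$ together with its gradient.
The vector $e=\nabla_pH(y,p_0)$ is non-zero, since otherwise $\xi^\top J_0=\xi^\top J_\lambda=0$.
The Cauchy problem
\[
H(x,\nabla W)=0,\qquad W=q\ \text{ on }y+e^\perp,\qquad\nabla W(y)=p_0
\]
is therefore non-characteristic, and it has a smooth solution near $y$ \cite[Section 3.2]{Evans}.
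By the equation, $\Psi(x,\nabla W(x))$ lies in a fixed hyperplane.
The symmetric matrix $\Delta=D^2(W-q)(y)$ vanishes as a bilinear form on $e^\perp$, by the boundary condition.
Subtracting the gradients of $H(x,\nabla W)$ and $H(x,\nabla q)$ at $y$ gives $\Delta e=0$.
Thus $\Delta=0$, and $W-q$ vanishes at $y$ together with its first two derivatives.

\emph{Step 3: gluing.}
Fix $\chi\in C_c^\infty(\ball(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $\ball(0,\frac12)$.
For $0<\alpha<1$, take a smooth concave function $\vartheta$ on $\R$ with $\vartheta(t)=-\lambda t^2/2$ for $|t|\le\alpha/\lambda$ and $|\vartheta'|\le2\alpha$.
With $z=(x-y)/r$, define
\[
\psi_{y,r}(x)=r^2\chi(z)\vartheta(\scal{\nu,z})+\chi(z)\big(W(x)-q(x)\big).
\]
Since $\chi\vartheta''\le0$, the Hessian of the first summand is at most $C\alpha I$, with $C$ depending only on $\chi$.
Fix $\alpha$ with $C\alpha\le\frac12$.
For fixed $y$ and $h$, the first summand has $C^1$ norm $O(r)$, and the second has $C^2$ norm $O(r)$ by Step 2.
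This proves property 1.

On the open set $\{|z|<\frac12,\ |\scal{\nu,z}|<\alpha/\lambda\}$ we have $V+\psi_{y,r}=W$.
This set fills a fraction at least $c\alpha/\lambda\ge c'h^3$ of $\ball(y,r)$.
Any compact subset $A_{y,r}$ with at least half of its volume has properties 2 and 3.
\hfill$\square$

\paragraph{Proof of Lemma \ref{lem:osc}:}
Both sides are continuous under bounded almost everywhere convergence of $u$.
By Remark \ref{rem:global}, we may thus assume that $V$ and $\pi$ are smooth.
Write $\av$ for the average in $y$ with weight $\phi_\rho(x-y)$, and put $t=\tr(\Pi G^\top SG)\ge0$.
By \eqref{eqn:S} and integration by parts,
\[
\av\|S\|\le\av\big(nL-\tr D^2V\big)\le C/\rho .
\]
By \eqref{eqn:Du}, $Du=\Pi(G^\top S+R)$.
Since $\|G(x)-G(y)\|\le C\rho$ on the support of the weight,
\begin{equation}\label{eqn:t}
\tr\big(G(x)Du_\rho(x)\big)\ge\av t-C\rho\av\|S\|-C\ge\av t-C' .
\end{equation}
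The Frobenius norm of $\Pi^{1/2}G^\top S^{1/2}$ is $\sqrt t$, so $\|\Pi G^\top S\|\le\sqrt{t\|S\|}$.
The Cauchy--Schwarz inequality then gives
\[
\av\|Du\|\le C+C\sqrt{(\av t)/\rho}.
\]

It remains to use the weighted Poincar\'e inequality $\Omega(x)\le C\rho\av\|Du\|$.
To verify it, scale to $x=0$ and $\rho=1$.
As $\phi$ is radially non-increasing, $\phi(y)\phi(z)\le\phi(0)\phi(sy+(1-s)z)$ for $0\le s\le1$.
Hence
\[
\Omega\le\iint|u(y)-u(z)|\phi(y)\phi(z)\,dy\,dz
\le2\phi(0)\int_0^1\!\!\iint_{|y|,|z|\le1}\big(\|Du\|\phi\big)(sy+(1-s)z)\,dy\,dz\,ds .
\]
Integrating first in the variable whose coefficient is at least $\frac12$ bounds the right-hand side by $C\int\|Du\|\phi$.
Consequently $\Omega^2\le C\rho^2+C\rho\av t$, which together with \eqref{eqn:t} proves the lemma.
\hfill$\square$

\end{document}
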